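\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Degenerate parabolic equations: extinction]{Backward uniqueness and finite time extinction for one dimensional degenerate parabolic equations with first order terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K65, 35A02, 93B05}
\keywords{degenerate parabolic equations, backward uniqueness, bilinear control}

\begin{abstract}
We ask whether the first order term in $y_t-(ay_x)_x+by+\beta(x)c(x,t)y_x=0$ can bring a nonzero bounded real solution to rest. We assume that $xa'\le Ka$ with $K<2$, that $\beta\ge0$ is bounded by a power of $1/x$ and, when $K\ge1$, a non-oscillation condition on $x\beta/a$. Solutions are limits of Dirichlet solutions on $(\eps,1)$. We prove that backward uniqueness holds for all bounded $b$ and all $|c|\le1$ if and only if $\exp(\int_x^1\beta/a)$ is integrable on $(0,1)$. When it is not, and $b=0$, each datum in a dense subset of $L^2$ is driven to zero in a prescribed time by some coefficient $c$ with values $\pm1$.
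\end{abstract}
\maketitle

\section{Introduction and main result}

This paper deals with the possibility of steering a degenerate parabolic equation to zero by its first order term alone. Let $T>0$ and $Q=(0,1)\times(0,T)$. We study
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+b(x,t)y+\beta(x)c(x,t)y_x=0 & \mbox{in } Q,\\
\noalign{\smallskip}
y(1,t)=0, & t\in(0,T),\\
y(x,0)=y_0(x) & \mbox{in } (0,1),
\end{array}\right.
\end{equation}
with a condition at $x=0$ described below. All functions are real, $b,c\in L^\infty(Q)$, $|c|\le1$ and $y_0\in L^\infty(0,1)$. The diffusion coefficient satisfies
\begin{equation}\label{H1}
\begin{array}{ll}
\mbox{(i)} & a\in C[0,1]\cap C^1(0,1],\quad a>0 \mbox{ in } (0,1],\quad a(0)=0,\\
\mbox{(ii)} & xa'(x)\le Ka(x) \mbox{ in } (0,1] \mbox{ for some } K\in(0,2).
\end{array}
\end{equation}
As usual, the problem is called weakly degenerate (WDP) if $K<1$ and strongly degenerate (SDP) if $K\ge1$. We want to find the functions $\beta$ for which some choice of $c$ and of $y_0\ne0$ gives
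\begin{equation}\label{null}
y(\cdot,T)=0 .
\end{equation}

We first have to say what a solution is. Let $y^\eps$ solve \eqref{e1} on $(\eps,1)\times(0,T)$ with $y^\eps(\eps,t)=0$. If $y_0\ge0$, these functions are uniformly bounded and increase as $\eps\downarrow0$. By linearity,
\begin{equation}\label{def}
y=\lim_{\eps\to0}y^\eps
\end{equation}
exists for every $y_0$, and we call it \emph{the solution} of \eqref{e1}. If $\beta^2\le Ca$, the energy estimate shows that $y$ is the usual variational solution, with $y(0,t)=0$ when $1/a\in L^1$ and $(ay_x)(0,t)=0$ when $1/a\notin L^1$. For larger $\beta$ the Neumann condition can be void: if $a=x$, $\beta c=1/2$ and $b=0$, both steady states $1$ and $\sqrt x$ satisfy it. Definition \eqref{def} always makes sense. By the maximum principle, a bounded function that satisfies \eqref{e1} and tends to $0$ as $x\to0$, uniformly in $t$, is the solution.

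Null controllability of degenerate equations by a distributed control was proved in \cite{ACF,CMV}. Flores and de Teresa added the term $\beta(x)c(x,t)y_x$, for $a=x^\alpha$ in \cite{FT1} and for general $a$ and $\beta=O(x)$ in \cite{FT2}; see also \cite{XWN}. In the setting of \cite{FT1,FT2} one has $\beta^2\le Ca$, and the theorem of Lions and Malgrange \cite{LM} shows that \eqref{null} is impossible without a control. The closest work to ours is that of Cannarsa and Yamamoto \cite{CY}. They obtain backward stability in any dimension, again for drifts bounded by $C\sqrt a$. The classical counterexamples to backward uniqueness \cite{Mi,DP} use two space variables and a principal part that is not Lipschitz in time. For the heat equation, a bounded drift produces at most double exponential decay, see \cite{KX}. Approximate controllability between sign-changing states, with the coefficient $b$ as control, is studied in \cite{FNT}.

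We work under the following conditions on $\beta$.

\medskip
\noindent{\bf Assumptions B.} {\em The function $\beta$ is measurable and}
\begin{enumerate}[label=\alph*)]
\item $0\le\beta(x)\le Cx^{-m}$ for some $C,m\ge0$;
\item $\displaystyle\limsup_{x\to0}\frac{x\beta(x)}{a(x)}<1$ \quad or \quad $\displaystyle\liminf_{x\to0}\frac{x\beta(x)}{a(x)}>K-1$.
\end{enumerate}
\medskip

Condition b) always holds in the WDP. In the SDP it holds whenever $x\beta/a$ has a limit in $[0,\infty]$. We put
\[
w(x)=\exp\Big(\int_x^1\frac{\beta(u)}{a(u)}\,du\Big).
\]
The answer to our question is the following.

\begin{theorem}\label{T1}
Let $T>0$, and assume \eqref{H1} and Assumptions B.
\begin{enumerate}
\item[\rm(1)] Suppose that $w\in L^1(0,1)$. For all $b\in L^\infty(Q)$, $|c|\le1$, nonzero $y_0\in L^\infty(0,1)$ and $t\in(0,T]$, the function $y(\cdot,t)$ is not identically zero and has finitely many sign changes in $(0,1)$.
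\item[\rm(2)] Suppose that $w\notin L^1(0,1)$, and let $b=0$. There is $C_0=C_0(a,\beta,T)$ with the following property. For every $z_0\in L^\infty(0,1)$ and $\rho\in(0,1)$ there are a measurable $c\colon Q\to\{-1,1\}$ and a datum $y_0$ with
\[
y_0=z_0\ \mbox{ in }(\rho,1),\qquad \|y_0\|_\infty\le C_0\|z_0\|_\infty,
\]
such that the solution of \eqref{e1} satisfies
\[
y(\cdot,T)=0,\qquad \lim_{x\to0}\ \sup_{0<t\le T}|y(x,t)|=0 .
\]
In particular, the data that some $c$ drives to zero at time $T$ are dense in $L^2(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $a=x^\alpha$, $0<\alpha<2$, and $\beta=\kappa x^\gamma$, $\kappa>0$. Backward uniqueness holds for all $|c|\le1$ exactly when
\[
\gamma>\alpha-1,\qquad\mbox{or}\qquad \gamma=\alpha-1\ \mbox{ and }\ \kappa<1,
\]
whereas $\beta^2\le Ca$ means $\gamma\ge\alpha/2$. Thus for $y_t-(xy_x)_x+cy_x=0$ it holds if $\|c\|_\infty<1$ and can fail if $\|c\|_\infty=1$. Also, the exponent in the hypothesis $\beta=O(x)$ of \cite{FT2} is the smallest one that excludes \eqref{null} for every $\alpha<2$. If $x\beta/a=1-p/\log(1/x)$ near $0$, the criterion is $p>1$.
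\end{remark}

\begin{remark}
Replacing $\beta$ by $\beta1_{(0,r)}$, one can confine the drift in (2) to any neighbourhood of $0$. If $\beta^2/a\in L^1$, multiplying the equation by $y^\eps$ gives $\sqrt a\,y_x\in L^2(Q)$. Hence for $1<\alpha<2$ and $\beta=x^{\alpha-1}$, a bounded drift that vanishes at $x=0$ extinguishes a solution of finite energy.
\end{remark}

In Feller's classification \cite{Fe}, case (2) is the one in which $0$ is an exit boundary for $\calA u=(au')'-\beta u'$. The drift can then isolate small pieces of the initial datum near $0$ and release them at prescribed times, so that they act as a boundary control. In case (1) we prove a finiteness theorem of Sturm--Angenent type \cite{An} up to the degenerate point. We obtain no stability estimate, and we do not treat $K\ge2$ or the SDP without condition b).

Section 2 studies the sign changes of solutions and contains the estimates needed for (1). In Section 3 we construct the extinguishing coefficients and prove Theorem~\ref{T1}.

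\section{Sign changes in the linear problem}

We write $\calL y=y_t-(ay_x)_x+\beta cy_x$. After multiplying $y$ by $e^{-\|b\|_\infty t}$, we may assume that $0\le b\le M$. Away from $x=0$ and $t=0$, solutions belong locally to $W^{2,1}_p$ for all $p<\infty$. We use the weak and strong maximum principles in this class, see \cite[Chapter VII]{Li}.

Let $U^\eps(t,\tau)$ and $U(t,\tau)$ be the solution operators corresponding to $y^\eps$ and $y$. Monotone convergence and interior estimates show that $U(t,0)=U(t,\tau)U(\tau,0)$, that $|y|\le\|y_0\|_\infty$ and that $y\in C([0,T];L^2(0,1))$. The function
\[
e_\eps=U(t,0)|y_0|-U^\eps(t,0)|y_0|
\]
is a nonnegative solution of $\calL e_\eps+be_\eps=0$ for $x>\eps$, and
\begin{equation}\label{eeps}
|y|\le e_\eps\ \mbox{ at }x=\eps,\qquad e_\eps\to0\ \mbox{ locally uniformly in }(0,1]\times(0,T].
\end{equation}

We say that a function \emph{alternates} at $x_1<\dots<x_n$ if its values at consecutive points are nonzero and of opposite signs. It has finitely many sign changes if such $n$ are bounded. Their number does not increase in time for very general diffusions \cite{EW}. The goal of this section is to show that it is finite.

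\begin{theorem}\label{T2}
Assume \eqref{H1}, Assumptions B and $w\in L^1(0,1)$. Then every solution of \eqref{e1} has finitely many sign changes at every time $\tau\in(0,T]$.
\end{theorem}

\subsection{Preliminary results}

Note that $w\ge1$ is nonincreasing and that $\calA u=w^{-1}(awu')'$.

\begin{lemma}\label{weights}
{\rm(i)} If $w\in L^1$, there are $C,\nu>0$ such that
\begin{equation}\label{Ebound}
E(x):=\int_0^x\frac{1}{a(u)w(u)}\int_0^uw(v)\,dv\,du\le Cx^\nu,\qquad
\int_x^1\frac{\beta+|a'|}{a}\le C\log\frac2x .
\end{equation}
{\rm(ii)} If $w\notin L^1$, there is $f\in L^1(0,1)$ such that
\begin{equation}\label{fbound}
\frac1{a(u)w(u)}\le f(u),\qquad \frac{w(v)}{a(u)w(u)}\le f(u)f(v)\qquad(0<u<v<1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{H1}, $a(x)\ge a(1)x^K$. Under the first alternative in b), there is $\kappa<1$ such that $w(v)\le C(u/v)^\kappa w(u)$ for $v<u$. Then $w\in L^1$ and $E'(u)\le Cu^{1-K}$.

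Under the second alternative, choose $\vartheta\in[0,1)$ with $\vartheta>K-1$ and $x\beta/a\ge\vartheta$ near $0$. Then $w(v)\le C(u/v)^\vartheta w(u)$ for $u<v\le1$, which gives \eqref{fbound} with $f=C(x^{\vartheta-K}+x^{-\vartheta})$. If moreover $w\in L^1$, we get $E'(u)\le Cu^{\vartheta-K}$.

The second bound in \eqref{Ebound} follows from $xw(x)\le\|w\|_{L^1}$ and $|a'|/a\le2K/x-a'/a$.
\end{proof}

The next lemma is the classical argument behind Sturm's theorem, see \cite{Ma}.

\begin{lemma}\label{path}
Let $\Omega\subset\R^n$ be bounded, open and convex. Let $\calM$ be a uniformly parabolic operator with bounded coefficients and no zero order term. Let $z$ be continuous on $\overline\Omega\times[t_0,t_1]$ and locally in $W^{2,1}_p$ in $\Omega\times(t_0,t_1]$ for all $p<\infty$, with $\calM z\le0$ where $z>0$. If $X\in\Omega$ and $z(X,t_1)>0$, there is a continuous path $\gamma\colon[t_*,t_1]\to\overline\Omega$ such that $\gamma(t_1)=X$, $z(\gamma(t),t)>0$, and either $t_*=t_0$ or $\gamma(t_*)\in\partial\Omega$.
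\end{lemma}

\begin{proof}
Let $D$ be the set of points that can be reached from $(X,t_1)$, backward in time, along paths on which $z>0$. Among the maximum points of $z$ on $\overline D$, take one, $(X^*,t^*)$, with least time. Near it $z>0$, and points of $D$ accumulate at it. If $t^*=t_0$, a vertical segment completes the path. If $t^*>t_0$, all nearby points with $t<t^*$ belong to $D$, because they can be joined to $D$ by segments. The strong maximum principle and the choice of $t^*$ then force $X^*\in\partial\Omega$, and $(X^*,t)\in D$ for $t$ slightly less than $t^*$.
\end{proof}

A \emph{sign curve} from $(x,t)$ is a continuous map $\gamma\colon[t',t]\to(0,1)$, $0<t'\le t$, with $\gamma(t)=x$, on whose graph $y$ does not vanish. Curves of opposite signs do not meet, so curves issued from alternating points keep their order. Applying Lemma~\ref{path} to $\pm y-e_\eps-\eta$ on $(\eps,1)$ and using \eqref{eeps}, we obtain:
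\begin{equation}\label{curve}
\begin{array}{c}
\mbox{if $0<\eta<|y(x,t)|$ and $0<t'<t$, there is a sign curve from $(x,t)$,}\\
\mbox{defined on $[t',t]$, along which $|y|>\eta$.}
\end{array}
\end{equation}

The following fact is known, see \cite{An,Ch}. We recall its proof because $c$ is only measurable.

\begin{lemma}\label{interior}
Let $t_1>0$. Every $x_1\in(0,1]$ has a neighbourhood in which $y(\cdot,t_1)$ has finitely many sign changes.
\end{lemma}

\begin{proof}
We may assume $y(\cdot,t_1)\not\equiv0$. Put $r=\int_{x_1}^xa^{-1/2}$ and $u(r,t)=y(x,t_1+t)$, extended as an odd function of $r$ if $x_1=1$. Locally, $|u_t-u_{rr}|\le C(|u|+|u_r|)$. Let $h(\rho)$ be the maximum of $|u|$ on $[-\rho,\rho]\times[-\rho^2,0]$. The theorem of Escauriaza and Fern\'andez \cite{EF} states that, for a solution of this inequality, $h(\rho)=O(\rho^k)$ for all $k$ implies $u(\cdot,0)\equiv0$. Hence $h(\rho)/\rho^k$ is unbounded for some $k$.

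Fix a small $\rho_0$ and let $\rho_j$ maximize this quotient on $[1/j,\rho_0]$, so that $\rho_j\to0$. A subsequence of $u_j=u(\rho_jr,\rho_j^2t)/h(\rho_j)$ converges, together with its $r$-derivative, locally uniformly on $\R\times(-\infty,0]$. The limit is a nonzero caloric function of polynomial growth, hence a polynomial $P$, and $P(\cdot,0)\not\equiv0$.

Choose $R,\theta>0$ such that $P(\pm R,t)\ne0$ for $t\in[-\theta,0]$ and $P(\cdot,-\theta)$ has only simple zeros in $[-R,R]$. This is possible because multiple zeros of $P$ occur at isolated times \cite{An}. For large $j$, $u_j$ does not vanish on the lateral sides of $[-R,R]\times[-\theta,0]$ and has finitely many zeros on the bottom. Sign curves issued from alternating points on the top stay in this rectangle, except possibly the first and the last. Their number is therefore bounded.
\end{proof}

The link with backward uniqueness is given by the determinant of Karlin and McGregor \cite{KM}.

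\begin{lemma}\label{det}
Let $0<\tau<t\le T$. If $y(\cdot,\tau)\not\equiv0$ has finitely many sign changes, then $y(\cdot,t)\not\equiv0$.
\end{lemma}

\begin{proof}
Write $y(\cdot,\tau)=\pm\sum_{i=1}^n(-1)^if_i$, where the $f_i\ge0$ are nonzero, continuous on $(0,1]$ and supported in consecutive intervals. Put $u_i=U(\cdot,\tau)f_i$ and
\[
D(x_1,\dots,x_n,t)=\det\big(u_i(x_j,t)\big),\qquad 0<x_1<\dots<x_n<1 .
\]
This function solves the parabolic equation whose spatial part is the sum of $n$ copies of that of \eqref{e1}, one in each variable. At time $\tau$ it equals $\prod f_i(x_i)$, which is nonnegative and not identically zero.

Replace $u_i$ by $U^\eps(\cdot,\tau)(\chi_\eps f_i)$, where $\chi_\eps\uparrow1$ are continuous nonnegative cutoffs supported in $(\eps,1]$. The resulting determinant vanishes on the boundary of $\{\eps<x_1<\dots<x_n<1\}$, so it is nonnegative. Letting $\eps\to0$ gives $D\ge0$, and the strong maximum principle gives $D>0$ after time $\tau$. Thus the functions $u_i(\cdot,t)$ are linearly independent.
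\end{proof}

\subsection{Estimates for the oscillations of a solution}

Here $w\in L^1$. Since $\calA E=1$ and $E'\ge0$, we have $(aE')'-\beta cE'\ge1$. The first estimate says that a small oscillation cannot survive next to a large one.

\begin{lemma}\label{lower}
Let $\rho\in(0,1)$ and $R=\int_0^\rho a^{-1/2}$. The following holds for all sufficiently small $\delta>0$, all $\tau\in(\delta,T]$ and all $\eta>0$. If $\gamma\colon[\tau-\delta,\tau]\to(0,\rho)$ is continuous, $y\ge\eta$ along $\gamma$, and
\[
y(x,\tau-\delta)\ge-e^{-12R^2/\delta}\,\eta\qquad\mbox{for }x<\gamma(\tau-\delta),
\]
then $y(x,\tau)\ge0$ for $x<\gamma(\tau)$.
\end{lemma}

\begin{proof}
Put $\sqrt\lambda=4R/\delta$ and $q=e^{-R\sqrt\lambda}$, so that $q^3=e^{-12R^2/\delta}$ and $e^{-\lambda\delta}=q^4$. Successive approximations give an increasing solution of
\[
\varphi(x)=1+\lambda\int_0^x\frac1{aw}\int_0^uw\varphi\,dv\,du .
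\]
It satisfies $\calA\varphi=\lambda\varphi$, $\varphi\le e^{\lambda E}$ and $\varphi'\le\lambda E'\varphi\le C\lambda\varphi/a$. The function $V=\sqrt\lambda\,\varphi+\sqrt a\,\varphi'$ obeys
\[
V'=\sqrt{\frac\lambda a}\,V+\Big(\frac\beta a-\frac{a'}{2a}\Big)\sqrt a\,\varphi'\le\Big(\sqrt{\frac\lambda a}+\frac{\beta+|a'|}a\Big)V .
\]
For large $\lambda$ we have $V\le\lambda^C$ at $x=\lambda^{-2/\nu}$. Integrating from this point and using \eqref{Ebound}, we get $\varphi(\rho)\le\lambda^Ce^{R\sqrt\lambda}\le q^{-2}$ if $\delta$ is small. On $(0,\rho]\times[\tau-\delta,\tau]$ define
\[
\phi=q^2\big(e^{(\lambda-M)(t-\tau)}\varphi(x)-1\big).
\]
For small $\delta$ we have $\calL\phi+b\phi\le0$, $\phi_x\ge0$, $\phi\le1$, $\phi(\cdot,\tau)\ge0$ and
\[
\phi(\cdot,\tau-\delta)\le q^2(e^{M\delta}q^2-1)\le-q^3 .
\]

We now make this barrier vanish at the left end, by a device that amounts to Doob's conditioning. Let $\eps<\min\gamma$ and $z=y+e_\eps+\eps$. Then $\calL z+bz\ge0$, and $z>0$ at $x=\eps$. Let $\psi$ solve $\calL\psi=0$ on $(\eps,\rho)\times(\tau-\delta,\tau)$, with $\psi(\eps,t)=0$ and $\psi(\rho,t)=1$. We take its initial value continuous, nondecreasing, zero at $\eps$, and equal to $1$ outside a neighbourhood of $\eps$ in which $z(\cdot,\tau-\delta)>0$.

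Then $0\le\psi\le1$. Also $\psi_x\ge0$. Indeed, suppose that $\psi(x,t)>k>\psi(x',t)$ with $x<x'$. The paths given by Lemma~\ref{path} for $\psi-k$ and $k-\psi$ cannot meet. The first cannot end at $\eps$ and the second cannot end at $\rho$. So both reach the initial time in the same order, which is impossible.

It follows that
\[
(\calL+b)(\psi\phi)=\psi(\calL+b)\phi-2a\psi_x\phi_x\le0 .
\]
By construction, $z\ge\eta\psi\phi$ on the parabolic boundary of $\{\eps<x<\gamma(t)\}$. Hence $z(x,\tau)\ge0$ for $\eps<x<\gamma(\tau)$, and we let $\eps\to0$.
\end{proof}

The second estimate says that many oscillations cannot all be large.

\begin{lemma}\label{upper}
There is $\mu=\mu(a,\beta)>0$ with the following property. Let $t\in(0,T]$, and let $N$ be large in terms of $a,\beta,t$. If $y(\cdot,t)$ alternates at $x_1<\dots<x_{4N}$, then
\[
\min_j|y(x_j,t)|\le e^{-\mu N^2t}\|y_0\|_\infty .
\]
\end{lemma}

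\begin{proof}
Let $\theta=1/25$, let $\Delta>0$ be small, and put $x_\Delta=\Delta^{2/\nu}$, so that $E(x_\Delta)\le\Delta/2$. In the first two steps we use the variable $s=-\int_x^11/a$, in which
\[
\calL=\partial_t-a^{-1}(\partial_s^2-\beta c\,\partial_s).
\]
We extend $a$ and $\beta$ by zero for $s>0$. A number $\ell>0$ is \emph{admissible} at $s_0$ if the interval $I=[s_0-\ell,s_0+\ell]$ stays away from $x=0$ and
\[
\int_I\beta\,ds\le\theta,\qquad \ell\int_Ia\,ds\le\theta\Delta .
\]

\noindent\emph{Step 1. Two close points.} Let $\ell$ be admissible at $s_0$ and $t>\Delta$. Suppose that $s_0<s_0'\le s_0+\theta\ell$ and $\Pi:=-y(s_0,t)y(s_0',t)>0$. We claim that there are sign curves from these two points along which the product of the values of $|y|$ at time $t-\Delta$ exceeds $2\Pi$.

We double the space variable, in the manner of Kruzhkov. Let $k$ solve $-k''=4\beta/\ell+a/\Delta$ in $I$ and vanish at the ends. Then $|k'|\le5\theta/\ell$ and $0\le k\le5\theta$. On the triangle $s_0-\ell<s<s'<\min(s_0+\ell,0)$, for $\tau\in[t-\Delta,t]$, set
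\[
F=1-\Big(1+\frac{s-s_0}\ell\Big)\Big(1-\frac{s'-s_0}\ell\Big)+\frac{t-\tau}\Delta+k(s)+k(s') .
\]
Let $\calM$ be $\partial_\tau$ plus the spatial parts of $\calL$ in $s$ and in $s'$. The product in $F$ lies in $[0,1]$ and is affine in each variable, with slopes at most $2/\ell$ in absolute value. Hence $F\ge0$ and
\[
\calM F\ge-\frac1\Delta+\sum_{s,\,s'}\frac1a\Big(\frac{(4-2-5\theta)\beta}\ell+\frac a\Delta\Big)\ge0 .
\]
Moreover $F(s_0,s_0',t)\le11\theta<1/2$. Since $b\ge0$, Lemma~\ref{path} applies to
\[
z=-y(s,\tau)y(s',\tau)-2\Pi F .
\]
The two components of the resulting path are sign curves. The path cannot end on $s=s'$ or on $s'=0$, where $z\le0$. On the rest of the parabolic boundary $F\ge1$, so the product exceeds $2\Pi$ at the end of the path. If necessary, we continue both curves by \eqref{curve}. This proves the claim.

\medskip
\noindent\emph{Step 2. Most pairs are close.} By \eqref{Ebound}, we can divide $[x_\Delta,1]$ into at most $C\log(1/\Delta)$ intervals on each of which $\int(\beta+|a'|)a^{-1}dx\le\theta$. Let $J_i$ be their images in the variable $s$, and let $J=\bigcup J_i$. Then $|J|\le\Delta^{-C}$ and $a_i:=\max_{J_i}a\le2\min_{J_i}a$. For $s\in J_i$ put
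\[
\ell(s)=\max\Big\{\Delta^{m'},\ \min\Big(\operatorname{dist}(s,\partial J_i),\sqrt{\theta\Delta/(2a_i)}\Big)\Big\}.
\]
The second entry, when positive, is admissible at $s$ by construction. The first is admissible if $m'$ is a large fixed number. Indeed, $|dx/ds|\le\|a\|_\infty$, so the interval $I$ stays in $\{x\ge x_\Delta/2\}$, where $\beta\le Cx_\Delta^{-m}$. Thus $\ell(s)$ is admissible at $s$. The function $\ell$ is $1$-Lipschitz on $J$, and
\[
\int_J\frac{ds}{\ell}\le C\log^2\frac1\Delta+\frac C{\sqrt\Delta}\sum_i\sqrt{a_i}\,|J_i|
\le C\log^2\frac1\Delta+\frac C{\sqrt\Delta}\int_0^1\frac{dx}{\sqrt a}\le\frac C{\sqrt\Delta}.
\]
Call a pair $s<s'$ in $J$ \emph{close} if $s'-s\le\theta\ell(s)$. If it is not close, then $\int_s^{s'}1/\ell\ge\theta/2$. So in a family of non-overlapping pairs at most $C_1/\sqrt\Delta$ are not close, where $C_1=C_1(a,\beta)$. We fix $\Delta=(2C_1/N)^2$, which makes this number $N/2$.

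\medskip
\noindent\emph{Step 3. Decay.} Let $P(t)$ be the supremum of $\prod_{j=1}^{4N}|y(x_j,t)|$ over all alternating families, with $P(t)=0$ if there is none. By \eqref{curve}, $P$ is nonincreasing. We claim that
\begin{equation}\label{Pdecay}
P(t)\le2^{-N/2}P(t-2\Delta)\qquad(t>2\Delta).
\end{equation}
Take an alternating family at time $t$.

Suppose first that some sign curve from $(x_{2N},t)$ lies in $[x_\Delta,1)$ at some time $t^*\in[t-\Delta,t]$. Move the whole family back to time $t^*$ by \eqref{curve}, with an arbitrarily small loss in the product. The last $2N$ points are then in $[x_\Delta,1)$. They form $N$ consecutive pairs, of which at least $N/2$ are close. We apply Step 1 to the close pairs and \eqref{curve} to all other points. This gives an alternating family at time $t^*-\Delta$, and the product has gained a factor $2^{N/2}$, up to an arbitrarily small loss.

In the remaining case, no sign curve from $x_1,\dots,x_{2N}$ reaches $x_\Delta$ during $[t-\Delta,t]$, because curves keep their order. On $(0,x_\Delta]\times[t-\Delta,t]$ the function
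\[
v(x,\tau)=1+\frac{t-\tau-E(x)}\Delta
\]
is positive and satisfies $\calL v\ge0$, $v(\cdot,t)\le1$ and $v(\cdot,t-\Delta)\ge3/2$. For $j\le2N$ and $0<\eta<|y(x_j,t)|$, apply Lemma~\ref{path} to $\pm y-e_\eps-\eta v$ on $(\eps,x_\Delta)$, with $\eps$ small. The path cannot end on a lateral side, so it reaches time $t-\Delta$ with $|y|>3\eta/2$. Moving the other points by \eqref{curve}, we gain a factor $(3/2)^{2N}\ge2^{N/2}$, again up to an arbitrarily small loss. This proves \eqref{Pdecay}.

If $t\ge4\Delta$, we can iterate \eqref{Pdecay} at least $t/(4\Delta)$ times. Therefore $P(t)^{1/(4N)}\le2^{-t/(32\Delta)}\|y_0\|_\infty$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

Suppose that $y(\cdot,\tau)$ has infinitely many sign changes. By Lemma~\ref{interior}, it alternates along a sequence that decreases to $0$. Take sign curves $\gamma_1>\gamma_2>\cdots$ from these points, defined on $[\tau/2,\tau]$. By Lemma~\ref{interior} again, $\gamma_n(t)\to0$ for each $t$, and by Dini's theorem the convergence is uniform. In particular,
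\begin{equation}\label{both}
\mbox{$y(\cdot,t)$ takes both signs in every neighbourhood of $0$, for all $t\in[\tau/2,\tau]$.}
\end{equation}

Fix $\rho$ so small that $R=\int_0^\rho a^{-1/2}$ satisfies $384R^2/\tau<\mu\tau/2$. Let $\Gamma_1$ be one of the curves $\gamma_n$ that lie in $(0,\rho)$, and let $\eta>0$ be the minimum of $|y|$ along it. For large $N$ put $\delta=\tau/(8N)$ and $p=e^{-12R^2/\delta}$.

We construct curves $\Gamma_1>\dots>\Gamma_{4N}$ of alternating signs, such that $\Gamma_j$ is defined on $[\tau/2,\tau-(j-1)\delta]$ and $|y|\ge p^{j-1}\eta$ along it. Given $\Gamma_j$, consider Lemma~\ref{lower} for $\pm y$ on $[\tau-j\delta,\tau-(j-1)\delta]$. Its conclusion contradicts \eqref{both}. So at time $\tau-j\delta$ there is a point to the left of $\Gamma_j$ where $y$ has the opposite sign and $|y|>p^j\eta$. From this point, \eqref{curve} gives $\Gamma_{j+1}$.

Lemma~\ref{upper} at time $\tau/2$ now yields
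\[
\eta\,e^{-384R^2N^2/\tau}=\eta\,p^{4N}\le e^{-\mu N^2\tau/2}\|y_0\|_\infty .
\]
This is false for large $N$. \qed

\section{Null controllability by means of the first order term}

In this section we prove Theorem~\ref{T1}. We first control the equation from the degenerate point, and then show that the coefficient $c$ can imitate such a control. Except in the proof of part (1), we assume that $w\notin L^1$ and $b=0$. By \eqref{fbound}, the functions
\[
\sigma(x)=\int_0^x\frac{du}{aw},\qquad S(x)=\int_0^x\frac1{a(u)w(u)}\int_u^1w(v)\,dv\,du
\]
are finite, increasing and tend to $0$ at $x=0$. They satisfy $\calA\sigma=0$ and $\calA S=-1$.

For a step function or a continuous function $g$, let $y[c,y_0,g]$ be the limit \eqref{def} with the boundary condition $y^\eps(\eps,t)=g(t)$. The limit exists. For $y_0=0$ and $g=1_{(\tau,T)}$ it is monotone, and the general case follows from linearity and the bound $|y^\eps|\le\max(\|y_0\|_\infty,\|g\|_\infty)$. Comparisons on regions that touch $x=0$ are made for $y^\eps$ and then passed to the limit.

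\begin{theorem}\label{T3}
Assume \eqref{H1}, Assumptions B, $w\notin L^1(0,1)$ and $b=0$. For each $\tau>0$ there is $C(\tau)\ge1$ with the following property. For every $y_0\in L^\infty(0,1)$ there is a continuous $g$, supported in $[\tau/3,2\tau/3]$, such that
\[
y[1,y_0,g](\cdot,\tau)=0,\qquad\|g\|_\infty\le C(\tau)\|y_0\|_\infty .
\]
\end{theorem}

\begin{proof}
We follow the flatness method of Martin, Rosier and Rouchon \cite{MRR}. Their Theorem 1.1 assumes $\beta/a\in L^1$, which fails here. So we work on $(\eps,1)$, $\eps\le1/2$, with constants independent of $\eps$. Define
\[
\phi_0(x)=\int_x^1\frac{du}{aw},\qquad \phi_{k+1}(x)=\int_x^1\frac1{aw}\int_u^1w\phi_k\,dv\,du,
\]
\[
\psi_0(x)=\int_\eps^x\frac{du}{aw},\qquad \psi_{k+1}(x)=\int_\eps^x\frac1{aw}\int_\eps^uw\psi_k\,dv\,du .
\]
Then $\calA\phi_0=0$, $\calA\phi_{k+1}=\phi_k$, and likewise for $\psi_k$. The quantities $\phi_k(x)$, $\psi_k(1)$ and $\int w\psi_k$ are integrals over ordered variables, in which the factors $1/(aw)$ and $w$ alternate, starting on the left with $1/(aw)$. Thus \eqref{fbound} gives
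\begin{equation}\label{fact}
\phi_k(x),\ \psi_k(1)\le\frac{\|f\|_{L^1}^{2k+1}}{(2k+1)!},\qquad
\int_\eps^1w\psi_k\le\frac{\|f\|_{L^1}^{2k+2}}{(2k+2)!}.
\end{equation}

Put $\psi(x,\lambda)=\sum\lambda^k\psi_k(x)$ and $W(\lambda)=\psi(1,\lambda)$. By \eqref{fact}, both $|W(\lambda)|$ and $\int w|\psi(\cdot,\lambda)|$ are at most $Ce^{C\sqrt{|\lambda|}}$. Hadamard's theorem gives $W(\lambda)=W(0)\prod(1+\lambda/\lambda_n)$, where $\lambda_n>0$ are the Dirichlet eigenvalues of $-\calA$ on $(\eps,1)$. Also $W(0)\ge\int_{1/2}^11/(aw)$. Let $\Gamma$ consist of the rays $\arg\lambda=\pm2\pi/3$, oriented upward. Since $|1+re^{2\pi i/3}|^2=1-r+r^2\ge1/(1+r)$ for $r\ge0$,
\[
|W(\lambda)|^2\ge\frac{W(0)^3}{W(|\lambda|)}\ge C^{-1}e^{-C\sqrt{|\lambda|}}\qquad(\lambda\in\Gamma).
\]

Let $u$ be the solution on $(\eps,1)$ with datum $y_0$ and zero boundary values, and let $F(t)=-a(1)u_x(1,t)$. By Green's formula, $v=(\lambda-\calA)^{-1}y_0$ satisfies $-a(1)v'(1)W(\lambda)=\int y_0\psi w$. Hence
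\[
F(t)=\frac1{2\pi i}\int_\Gamma\frac{e^{\lambda t}}{W(\lambda)}\int_\eps^1y_0\,\psi(\cdot,\lambda)\,w\,dx\,d\lambda .
\]
For $t\ge\tau/4$ we deduce
\begin{equation}\label{anal}
|F^{(k)}(t)|\le C\|y_0\|_\infty\int_0^\infty r^ke^{-rt/2+C\sqrt r}\,dr\le C_\tau^{k+1}k!\,\|y_0\|_\infty .
\end{equation}
Each eigenfunction $e_n$ equals $-a(1)e_n'(1)\sum_k(-\lambda_n)^k\phi_k$. Inserting this in the expansion of $u$ gives $u=\sum_k\phi_kF^{(k)}$ for $t>0$. The double series converges absolutely, because $\sum_k\lambda_n^k\phi_k\le Ce^{C\sqrt{\lambda_n}}$.

Let $\chi$ be a Gevrey function of order $3/2$, equal to $1$ for $t\le\tau/3$ and to $0$ for $t\ge2\tau/3$. By \eqref{fact} and \eqref{anal}, the series $\sum_k\phi_k(\chi F)^{(k)}$ converges and solves $y_t=\calA y$. It vanishes at $x=1$, equals $u$ for $t\le\tau/3$, and vanishes for $t\ge2\tau/3$. Its trace $g^\eps$ at $x=\eps$ is supported in $[\tau/3,2\tau/3]$, and $\|g^\eps\|_{C^1}\le C(\tau)\|y_0\|_\infty$.

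Along a subsequence, $g^\eps\to g$ uniformly. The solution on $(\eps,1)$ with boundary value $g$ is bounded at time $\tau$ by $\|g-g^\eps\|_\infty$, and the theorem follows.
\end{proof}

The next lemma moves one value of the boundary datum into the initial datum. It is the place where the divergence of $\int w$ is essential.

\begin{lemma}\label{wall}
Let $\rho\in(0,1)$, $\tau\in(0,T)$, $\eta>0$ and $\kappa,\kappa'\in\R$. Suppose that $c=1$ and $y_0=\kappa$ for $x<\rho$, and that $g$ is a step function equal to $\kappa$ on $(0,\tau)$. Then there are $0<\zeta<\xi<\rho$ such that the three changes
\[
c:=-1\ \mbox{ on }(\zeta,\xi)\times(0,\tau),\qquad y_0:=\kappa'\ \mbox{ on }(0,\zeta),\qquad g:=\kappa'\ \mbox{ on }(0,\tau),
\]
made together, modify $y[c,y_0,g]$ by at most $\eta$ on $[\rho,1]\times(0,T]$.
\end{lemma}

\begin{proof}
Let $y$ and $\tilde y$ be the old and the new solutions, and let $B$ bound $|y_0|$, $|g|$ and $|\kappa'|$. Define
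\[
H(x)=\int_\xi^x\frac1{aw}\int_\xi^uw\,dv\,du\quad(x\ge\xi),\qquad
H(x)=\int_x^\xi\frac wa\int_u^\xi\frac{dv}w\,du\quad(x\le\xi).
\]
Then $H\ge0$ and $H(\xi)=H'(\xi)=0$. The function $H+t$ solves the new equation on $(\zeta,\rho)\times(0,\tau)$. Since $w\notin L^1$, we have $H(\rho)\to\infty$ as $\xi\to0$, and $H(\zeta)\to\infty$ as $\zeta\to0$ for fixed $\xi$.

Given $\theta>0$, take $\xi$ and then $\zeta$ so small that $H(\rho),H(\zeta)\ge1/\theta$. For $t\le\tau$, the maximum principle gives
\[
|\tilde y-\kappa|\le2B\theta(H+t)\ \mbox{ on }[\zeta,\rho],\qquad
|y-\kappa|\le2B\frac{\sigma(x)}{\sigma(\rho)}\ \mbox{ on }(0,\rho].
\]
Therefore
\[
|\tilde y-y|\le\eta':=2B\Big(\theta T+\frac{\sigma(\xi)}{\sigma(\rho)}\Big)
\]
at $x=\xi$, and hence on $[\xi,1]\times(0,\tau]$.

After time $\tau$ the two equations and the two boundary data coincide. So, for $x\ge\xi$,
\[
|\tilde y-y|\le\eta'+2B\,U(t,\tau)1_{(0,\xi)}\le\eta'+2B\big(U(t,\tau)1-U^\xi(t,\tau)1\big).
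\]
The last difference is continuous on $[\rho,1]\times[\tau,T]$ and decreases to $0$ as $\xi\to0$. By Dini's theorem it does so uniformly. It remains to choose $\theta$, $\xi$ and $\zeta$ small, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(1) If $y_0\ne0$, then $y(\cdot,\tau)\not\equiv0$ for small $\tau>0$, by continuity in $L^2$. Theorem~\ref{T2} and Lemma~\ref{det} give the result.

(2) We may assume $\|z_0\|_\infty=1$. As in the method of Lebeau and Robbiano \cite{LR}, we use infinitely many time intervals. Put
\[
T_k=T(1-2^{-k}),\qquad \tau_k=T_{k+1}-T_k,\qquad C_k=C(\tau_k),
\]
and let $\eta_0=1$ and $\eta_k=2^{-k}/C_k$ for $k\ge1$.

\medskip
\noindent\emph{Step 1. Induction.} We construct $c_k\colon Q\to\{-1,1\}$ and $y_{0,k}$ such that, with $y_k=y[c_k,y_{0,k},0]$,
\begin{equation}\label{ind}
\begin{array}{l}
c_k=1\ \mbox{ for }t\ge T_k,\qquad c_k=1\ \mbox{ and }\ y_{0,k}=0\ \mbox{ for }x<r_k,\\
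\noalign{\smallskip}
\|y_{0,k}\|_\infty\le C_0,\qquad \|y_k(\cdot,T_k)\|_\infty\le\eta_k,
\end{array}
\end{equation}
for some $r_k>0$. We start from $c_0=1$, $y_{0,0}=z_01_{(\rho,1)}$ and $r_0=\rho$.

Assume \eqref{ind}. Then $|y_k|\le C_0\sigma(x)/\sigma(r_k)$ for $x<r_k$. So we can choose $0<\rho_k<r_k/2$ with
\begin{equation}\label{rhok}
\sup_t|y_k(\rho_k,t)|\le2^{-k},\qquad 3C_0S(\rho_k)/\tau_k\le\eta_{k+1}.
\end{equation}
Apply Theorem~\ref{T3} on $(T_k,T_{k+1})$ and approximate the control uniformly. We obtain a step function $g$, supported in the middle third of this interval, such that
\[
\|g\|_\infty\le C_k\eta_k\le C_0,\qquad \big\|y[c_k,y_{0,k},g](\cdot,T_{k+1})\big\|_\infty\le\eta_{k+1}/2 .
\]

We remove the jumps of $g$ in chronological order by Lemma~\ref{wall}. At each application, $\tau$ is the first remaining jump and $\kappa,\kappa'$ are the values before and after it. The first application uses $\rho_k$ as $\rho$, and each later one uses the preceding $\zeta$. We make the total error on $[\rho_k,1]\times(0,T]$ at most $\eta_{k+1}/2$. The last value of $g$ is $0$. So at the end the boundary datum is zero and the initial datum vanishes near $x=0$. This defines $c_{k+1}$, $y_{0,k+1}$ and some $r_{k+1}\le\rho_k$.

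By construction, $|y_{k+1}(\cdot,T_{k+1})|\le\eta_{k+1}$ on $[\rho_k,1]$. On the last third of $(T_k,T_{k+1})$ we have $c_{k+1}=1$, and comparison gives there
\[
|y_{k+1}(x,t)|\le\frac{3C_0}{\tau_k}\big(S(x)+T_{k+1}-t\big).
\]
By \eqref{rhok}, $|y_{k+1}(\cdot,T_{k+1})|\le\eta_{k+1}$ on $(0,\rho_k)$ as well. Thus \eqref{ind} holds for $k+1$. For $k\ge1$ we have $\|g\|_\infty\le2^{-k}$, and hence
\begin{equation}\label{cauchy}
|y_{0,k+1}|\le2^{-k}\ \mbox{ on }(0,\rho_k),\qquad |y_{k+1}-y_k|\le2^{1-k}\ \mbox{ on }[\rho_k,1]\times(0,T].
\end{equation}

\noindent\emph{Step 2. Passage to the limit.} The numbers $\rho_k$ decrease to $0$. For $x\ge\rho_k$, the functions $c_j$ and $y_{0,j}$ do not depend on $j\ge k$. Let $c$ and $y_0$ be their limits. Then $y_0=z_0$ on $(\rho,1)$ and $\|y_0\|_\infty\le C_0$.

By \eqref{cauchy}, $y_k$ converges uniformly on each $[\rho_j,1]\times(0,T]$ to a bounded function $y$ that satisfies \eqref{e1}. Since $\|y_k(\cdot,T)\|_\infty\le\eta_k$, we have $y(\cdot,T)=0$. Finally, \eqref{rhok} and \eqref{cauchy} give, for $k\ge1$,
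\[
\sup_t|y(\rho_k,t)|\le5\cdot2^{-k},\qquad |y_0|\le2^{-k}\ \mbox{ on }(0,\rho_k).
\]
By the maximum principle, $|y|\le5\cdot2^{-k}$ on $[\rho_{k+1},\rho_k]\times(0,T]$. So $y$ tends to $0$ as $x\to0$, uniformly in $t$, and it is the solution \eqref{def}. The density statement follows from $\|y_0-z_0\|_{L^2}\le(C_0+1)\sqrt\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, \emph{Carleman estimates for degenerate parabolic operators with applications to null controllability}, J. Evol. Equ. 6 (2006), 161--204.

\bibitem{An} S. Angenent, \emph{The zero set of a solution of a parabolic equation}, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{Carleman estimates for a class of degenerate parabolic operators}, SIAM J. Control Optim. 47 (2008), 1--19.

\bibitem{CY} P. Cannarsa and M. Yamamoto, \emph{Stability for backward problems in time for degenerate parabolic equations}, arXiv:2305.00525.

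\bibitem{Ch} X.-Y. Chen, \emph{A strong unique continuation theorem for parabolic equations}, Math. Ann. 311 (1998), 603--630.

\bibitem{DP} D. Del Santo and M. Prizzi, \emph{Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time}, J. Math. Pures Appl. 84 (2005), 471--491.

\bibitem{EF} L. Escauriaza and F. J. Fern\'andez, \emph{Unique continuation for parabolic operators}, Ark. Mat. 41 (2003), 35--60.

\bibitem{EW} S. N. Evans and R. J. Williams, \emph{Transition operators of diffusions reduce zero-crossing}, Trans. Amer. Math. Soc. 351 (1999), 1377--1389.

\bibitem{Fe} W. Feller, \emph{The parabolic differential equations and the associated semi-groups of transformations}, Ann. of Math. 55 (1952), 468--519.

\bibitem{FT1} C. Flores and L. de Teresa, \emph{Carleman estimates for degenerate parabolic equations with first order terms and applications}, C. R. Math. Acad. Sci. Paris 348 (2010), 391--396.

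\bibitem{FT2} J. C. Flores and L. de Teresa, \emph{Null controllability of one dimensional degenerate parabolic equations with first order terms}, arXiv:1907.03321.

\bibitem{FNT} G. Floridia, C. Nitsch and C. Trombetti, \emph{Multiplicative controllability for nonlinear degenerate parabolic equations between sign-changing states}, arXiv:1710.00690.

\bibitem{KM} S. Karlin and J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{KX} I. Kukavica and Q. Xu, \emph{Quantitative parabolic decay with bounded drift}, arXiv:2610.02685.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LM} J.-L. Lions and B. Malgrange, \emph{Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques}, Math. Scand. 8 (1960), 277--286.

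\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, \emph{Null controllability of one-dimensional parabolic equations by the flatness approach}, SIAM J. Control Optim. 54 (2016), 198--220; arXiv:1410.2588.

\bibitem{Ma} H. Matano, \emph{Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982), 401--441.

\bibitem{Mi} K. Miller, \emph{Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients}, Arch. Rational Mech. Anal. 54 (1974), 105--117.

\bibitem{XWN} J. Xu, C. Wang and Y. Nie, \emph{Carleman estimate and null controllability of a cascade degenerate parabolic system with general convection terms}, Electron. J. Differential Equations 2018, No. 195, 1--20.

\end{thebibliography}

\end{document}
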